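# Assortment Optimization from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Khetan and Oh proposed choosing assortments from pairwise comparisons by way of the Markov chain choice model. We determine how much revenue such data can secure. Under every Markov chain choice model on $n$ products, $O(n^4\varepsilon^{-2}\log n)$ comparisons suffice to find an $\varepsilon$-optimal assortment in polynomial time. No condition number or lower bound on any probability is needed, and the sample size is optimal up to the logarithm. This holds although no sample size depending only on $n$ suffices to predict the choice probabilities. Under mixtures of $K$ multinomial logit models, $2\le K\le n$, the largest fraction of the optimal revenue that exact pairwise probabilities can guarantee is $\Theta(1/(K\log(2n/K)))$, and it is attained in polynomial time.**

***Index Terms*—Assortment Optimization, Pairwise Comparisons, Markov Chain Model, Mixed Logit, Sample Complexity.**

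## I. Introduction

A seller collects sales data in order to decide what to offer. Let $\mathcal N=\{1,\dots,n\}$ be the products, $r_i\in[0,1]$ their revenues, and $\pi(i,S)$ the probability that a customer buys $i$ when $S$ is offered. If the products in $A\subseteq\mathcal N$ are available, the seller wants to attain

$$\mathrm{OPT}(A)=\max_{S\subseteq A}R(S),\qquad R(S)=\sum_{i\in S}r_i\,\pi(i,S).\tag{1}$$

We write $\mathrm{OPT}=\mathrm{OPT}(\mathcal N)$. The best assortment may be large, while the assortments that can be tested are often small. The smallest experiment that reveals substitution is a *pairwise comparison*: one customer is offered at most two products, and buys one of them or nothing.

**Choice models from pairwise comparisons.** The Markov chain model of Blanchet, Gallego and Goyal [2] contains the multinomial logit (MNL) model and keeps (1) tractable, but its original estimator uses offer sets of sizes $n-1$ and $n$. Khetan and Oh [1] instead build a chain from pairwise probabilities. Their chain is exact under MNL. Under mixed MNL (MMNL), their revenue guarantee depends on the weights and requires the choice probabilities for the full offer set. They give no guarantee for data from a general Markov chain.

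Gupta and Hsu [3] identify a chain from noiseless probabilities on assortments of sizes two and three, and leave the sample complexity open. Li et al. [4] estimate the chain from linear systems and then optimize. Gallego and Lu [5] test a growing sequence of assortments. For MNL, finitely many comparisons of two items suffice to predict choice from every assortment [6].

**Deciding without predicting.** That last property fails for Markov chains. Two chains on three products can have arbitrarily close pairwise probabilities and very different demand for the full set (Proposition IV.1). A guarantee for all chains therefore cannot pass through an accurate estimate of the model. Decisions under partially identified choice models have been studied through robust optimization [8], [9]. Here we ask for the best guarantee that any method can obtain from pairs.

**Contributions.** We answer this question for both the Markov chain model and the MMNL model.

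For Markov chains, restricting the data to pairs costs no revenue. Theorem III.1 shows that one non-adaptive experiment with $\tilde O(n^4/\varepsilon^2)$ customers yields $\varepsilon$-optimal assortments for all revenue vectors and all available sets at once. Theorem IV.2 shows that $\Omega(n^4/\varepsilon^2)$ customers are necessary, even for adaptive experiments and a single revenue vector.

For mixtures of $K$ MNL models, the restriction costs a factor $\Theta(K\log(2n/K))$ (Theorems III.4 and IV.3). Thus there is no loss with one segment and a logarithmic loss with two. With $n$ segments, no method improves on the best single product by more than a constant factor in the worst case.

## II. The Markov Chain Model and Pairwise Data

Let $0$ denote the no-purchase option, let $S_+=S\cup\{0\}$, and set $\pi(i,S)=0$ for $i\notin S_+$. The *pairwise probabilities* are

$$p_j=\pi(j,\{j\}),\qquad q_{ij}=\pi(i,\{i,j\})\quad(i\ne j).$$

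The demand that $i$ diverts from $j$ is $d_{ij}=p_j-q_{ji}$. We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$.

A model is *regular* if $\pi(i,S)\ge\pi(i,S')$ whenever $S\subseteq S'$ and $i\in S_+$. Markov chain and MMNL models are regular. For $u\in\mathbb R^n$, put $u_0=0$ and $R_u(S)=\sum_{i\in S}u_i\pi(i,S)$. In a regular model,

$$u_j\ge\max_{i\in S_+}u_i\quad\Longrightarrow\quad R_u(S\cup\{j\})\ge R_u(S).\tag{2}$$

Indeed, for $j\notin S$ the difference equals $\sum_{i\in S_+}\big(\pi(i,S)-\pi(i,S\cup\{j\})\big)(u_j-u_i)$.

In the Markov chain model [2], a customer starts at a random state of $\mathcal N_+$, follows a fixed transition matrix, and chooses the first state of $S_+$ that she visits. We assume only that she eventually reaches the absorbing state $0$.

Let $h_{ij}$ be the probability that the chain started at $i$ ever visits $j$, so that $h_{jj}=1$. The strong Markov property at the first visit to $S_+$ gives

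$$\sum_{i\in S}\pi(i,S)\,h_{ij}=p_j\qquad\text{for all }j\in S.\tag{3}$$

Taking $S=\{i,j\}$ gives

$$q_{ij}h_{ij}=p_j-q_{ji},\tag{4}$$

which is a case of [3, Lemma 1].

It is natural to recover $h$ from (4) and then solve (3). Both steps can be arbitrarily unstable, because $q_{ij}$ can be tiny and $h$ can be nearly singular. Our algorithm inverts no matrix, and in its analysis the error in $h_{ij}$ is always multiplied by a probability no larger than $q_{ij}$.

## III. Main Results

### A. Near-Optimal Assortments under the Markov Chain Model

Fix $n\ge2$ and $\delta\in(0,1)$. Let $\Lambda=\ln(2n/\delta)$, choose an integer $m\ge n^2\Lambda$, and put $\kappa=n^2\Lambda/m$.

Offer each $\{j\}$ to $nm$ customers, and let $\hat p_j$ be the fraction who buy. For each ordered pair $(i,j)$, offer $\{i,j\}$ to two fresh batches of $m$ customers, and let $\hat q_{ij}$ and $\bar q_{ij}$ be the fractions who buy $i$. This uses fewer than $3n^2m$ independent customers. Set

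$$\hat h_{jj}=1,\qquad \hat h_{ij}=\frac{\hat p_j-\hat q_{ji}}{\tilde q_{ij}},\qquad \tilde q_{ij}=\bar q_{ij}+\frac\Lambda m .\tag{5}$$

Then $|\hat h_{ij}|\le m$. Negative entries are kept, because the proof relies on cancellation among the errors.

Algorithm 1 repeatedly picks the product with the largest residual revenue and lowers the residuals in proportion to that product's column of $\hat h$. Adjusting revenues for substitution is the local-ratio idea that Désir et al. [7] developed for a known chain. Our adjustments are small and a product may be picked many times, which lets the same pairwise matrix serve throughout.

**Algorithm 1** Assortment from pairwise comparisons

**Input:** $\hat h$, $\hat p$, revenues $r$, available set $A$.

1. Set $T=m^2$, $u=r$, $y=0$ and $U=A$.
2. While some $i\in U$ has $u_i>0$:
   - Pick $j\in\arg\max_{i\in U}u_i$ and increase $y_j$ by $1/T$.
   - For every $i\in U$, subtract $\hat h_{ij}/T$ from $u_i$.
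   - If $y_j=1$, *close* $j$: remove it from $U$ and set $u_j=0$.
3. Return $\hat S=\{j:y_j>0\}$ and $\hat V=\sum_j\hat p_jy_j$.

The algorithm takes at most $nT$ steps and $O(n^2m^2)$ arithmetic operations.

**Theorem III.1.** *Under any Markov chain choice model, with probability at least $1-\delta$, the following holds simultaneously for all $r\in[0,1]^n$ and all $A\subseteq\mathcal N$:*

$$\max\Big\{\mathrm{OPT}(A)-R(\hat S),\ \big|\hat V-\mathrm{OPT}(A)\big|\Big\}\ \lesssim\ \sqrt{\kappa\,\mathrm{OPT}(A)}+\kappa .\tag{6}$$

*In particular, for $\varepsilon\in(0,1)$, $O(n^4\varepsilon^{-2}\log(n/\delta))$ comparisons make both errors at most $\varepsilon$.*

The same data handle any family of feasible assortments that is closed under taking subsets, such as a cardinality or shelf-space constraint. Choosing the feasible $A$ with the largest $\hat V$ and offering its $\hat S$ loses at most $3\varepsilon$. This search over $A$ need not be efficient, as the constrained problem is APX-hard even for a known chain [7].

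The proof has a deterministic part and a probabilistic part. Let $j_1,\dots,j_\tau$ be the picks, let $u^s$ and $U_s$ be the values of $u$ and $U$ before step $s$, and let $S^*$ attain $\mathrm{OPT}(A)$. Define

$$S_s=\{j_s,\dots,j_\tau\},\qquad B_s=S^*\cup\{j_1,\dots,j_s\}.$$

Put $z_i=\pi(i,B_s)$ if $i$ is closed at step $s$, and $z_i=0$ if $i$ is never closed. Define vectors in $\mathbb R^n$ by

$$a^s_i=\pi(i,S_s),\qquad b^s_i=\mathbf 1\{i\in U_s\}\,\pi(i,B_s),\qquad c^s_i=\mathbf 1\{i\in U_s\}\,z_i.\tag{7}$$

**Lemma III.2.** *Under any regular choice model,*

$$R(\hat S)\ \ge\ \frac1T\sum_{s=1}^\tau\sum_i a^s_i\hat h_{ij_s}-\frac{2n}{m},\tag{8}$$

$$\mathrm{OPT}(A)\ \le\ \frac1T\sum_{s=1}^\tau\Big(\sum_i b^s_i\hat h_{ij_s}-\sum_{i\ne j_s}c^s_i\hat h_{ij_s}\Big).\tag{9}$$

*Proof.* At step $s$ the residual of $j_s$ is positive and is the largest in $A$, since closed products have residual zero. Thus (2) applies to $j_s$ and any subset of $A$.

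*Proof of lower bound.* Every product of $S_{s+1}$ is still open after step $s$. Hence

$$R_{u^s}(S_s)\ge R_{u^s}(S_{s+1})=R_{u^{s+1}}(S_{s+1})+\frac1T\sum_i\pi(i,S_{s+1})\hat h_{ij_s}.$$

Sum over $s$, using $u^1=r$, $S_1=\hat S$ and $S_{\tau+1}=\emptyset$. We have $S_{s+1}=S_s$ at all but at most $n$ steps. At each exceptional step, replacing $S_{s+1}$ by $S_s$ in the last term changes it by at most $2m/T=2/m$. This gives (8).

*Proof of upper bound.* If $i$ is closed, let $\tilde u_i$ be its residual just before it is reset to zero. Then

$$R_{u^s}(B_{s-1})\le R_{u^s}(B_s)=R_{u^{s+1}}(B_s)+\frac1T\sum_i b^s_i\hat h_{ij_s}+\mathbf 1\{j_s\text{ is closed at step }s\}\,z_{j_s}\tilde u_{j_s}.$$

A closed product has been picked $T$ times, so

$$\tilde u_i=r_i-1-\frac1T\sum_{s:\ i\in U_s,\ j_s\ne i}\hat h_{ij_s}.$$

Sum over $s$ and use $r_i\le1$. Since $B_0=S^*$ and the final residuals in $A$ are nonpositive, (9) follows. □

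Call a nonnegative vector $v$ *$j$-admissible* if $v_i\le q_{ij}$ for all $i\ne j$. By regularity, $a^s$ and $b^s$ are $j_s$-admissible. So is $c^s$: a product in $U_s$ can only be closed at a step $s'\ge s$, and $B_{s'}$ contains $j_s$.

These vectors depend on the data, but they range over few possibilities. Each of the sequences $(S_s)$, $(B_s)$ and $(U_s)$ is nested, so it consists of prefixes of an ordering of $\mathcal N$. Choose any three orderings, and any vector $z$ in which each $z_i$ equals $\pi(i,B)$ for some prefix $B$ of the second ordering. This prefix may be empty and may depend on $i$. The associated *family* consists of all vectors

$$\pi(\cdot,S),\qquad \mathbf 1_U\,\pi(\cdot,B),\qquad \mathbf 1_U\,z,$$

where $S,B,U$ are prefixes of the respective orderings and products are taken entrywise. There are at most $(n+1)^{4n}$ families, each with at most $3(n+1)^2$ members, and they do not depend on the data. For every $r$ and $A$, one family contains all the vectors (7).

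**Lemma III.3.** *Under a Markov chain model, with probability at least $1-\delta$, every family admits numbers $e_j\ge|\hat p_j-p_j|$ with the following properties. Each $j$-admissible member $v$ satisfies*

$$\sum_{i\ne j}v_i\hat h_{ij}\ge-e_j,\tag{10}$$

$$\Big|\sum_iv_i(\hat h_{ij}-h_{ij})\Big|\le e_j\quad\text{if }\ \sum_iv_ih_{ij}\le p_j.\tag{11}$$

*Moreover, for all $y\in[0,1]^n$,*

$$\sum_jy_je_j\lesssim\Big(\kappa\sum_jp_jy_j\Big)^{1/2}+\kappa.\tag{12}$$

*Proof.* We use Bernstein's inequality: a sum of independent centered variables, each bounded by $b$ and with total variance $\sigma^2$, exceeds $\sqrt{2\sigma^2t}+bt$ in absolute value with probability at most $2e^{-t}$. With probability at least $1-\delta/2$, it gives for all $i\ne j$

$$|\hat p_j-p_j|\lesssim\sqrt{\frac{p_j\Lambda}{nm}}+\frac{\Lambda}{nm},\qquad|\tilde q_{ij}-q_{ij}|\lesssim\sqrt{\frac{q_{ij}\Lambda}{m}}+\frac\Lambda m.\tag{13}$$

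Condition on values of $\hat p$ and $\bar q$ satisfying (13). Then $q_{ij}\le\tilde q_{ij}+q_{ij}/2+O(\Lambda/m)$, so $q_{ij}\lesssim\tilde q_{ij}$. For a $j$-admissible $v$, equations (4) and (5) give

$$\sum_{i\ne j}v_i\hat h_{ij}=\sum_{i\ne j}v_ih_{ij}\frac{q_{ij}}{\tilde q_{ij}}+(\hat p_j-p_j)\sum_{i\ne j}\frac{v_i}{\tilde q_{ij}}-Y_j(v),\tag{14}$$

where $Y_j(v)=\sum_{i\ne j}(v_i/\tilde q_{ij})(\hat q_{ji}-q_{ji})$. All coefficients $v_i/\tilde q_{ij}$ are $O(1)$.

The first term of (14) is nonnegative. If $\sum_iv_ih_{ij}\le p_j$, its distance from $\sum_{i\neq j}v_ih_{ij}$ is at most a constant times

$$\sum_{i\ne j:\,v_i>0}v_ih_{ij}\Big(\sqrt{\frac{\Lambda}{mq_{ij}}}+\frac{\Lambda}{mq_{ij}}\Big)\le\sum_{i\ne j}\Big(\sqrt{\frac{v_ih_{ij}\Lambda}{m}}+\frac\Lambda m\Big)\le\sqrt{\frac{np_j\Lambda}{m}}+\frac{n\Lambda}{m},\tag{15}$$

where we used $v_ih_{ij}\le q_{ij}$ and then Cauchy–Schwarz. By (13), the second term of (14) is also bounded in absolute value by a constant times the right side of (15).

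The term $Y_j(v)$ is a sum of independent centered variables of size $O(1/m)$. Its variance is $O(np_j/m)$, because $q_{ji}\le p_j$. So for an absolute constant $C_0$, with probability at least $1-2e^{-t}$,

$$|Y_j(v)|\le C_0\Big(\sqrt{np_jt/m}+t/m\Big).\tag{16}$$

Fix a family, and let $t_j$ be the least $t\ge0$ for which (16) holds for all its $j$-admissible members. Then $\mathbb P(t_j>t)\le6(n+1)^2e^{-t}$, so $\mathbb Ee^{t_j/2}\le7(n+1)^2$. The $t_j$ are independent, since they depend on disjoint batches. Therefore

$$\mathbb P\Big(\sum_jt_j>x\Big)\le\big(7(n+1)^2\big)^ne^{-x/2}.$$

By a union bound, with probability at least $1-\delta/2$ every family has $\sum_jt_j\lesssim n\Lambda$.

For a large enough absolute constant $C_1$, the numbers

$$e_j=C_1\Big(\sqrt{np_j(t_j+\Lambda)/m}+(t_j+n\Lambda)/m\Big)$$

satisfy (10), (11) and $e_j\ge|\hat p_j-p_j|$. Cauchy–Schwarz and $y_j^2\le y_j$ give (12). □

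*Proof of Theorem III.1.* Work on the event of Lemma III.3, with a family that contains the vectors (7). Let $V=\sum_jp_jy_j$ and $\Delta=\sum_jy_je_j$. By (3),

$$\sum_ia^s_ih_{ij_s}=p_{j_s},\qquad\sum_ib^s_ih_{ij_s}\le p_{j_s}.$$

Product $j$ is picked $Ty_j$ times, so (8)–(11) yield

$$V-\Delta-\frac{2n}m\ \le\ R(\hat S)\ \le\ \mathrm{OPT}(A)\ \le\ V+2\Delta.\tag{17}$$

We also have $|\hat V-V|\le\Delta$ and $2n/m\le\kappa$. The closing rule ensures $y_j\le1$, so (12) gives $\Delta\lesssim\sqrt{\kappa V}+\kappa$. The left side of (17) then implies $V\lesssim\mathrm{OPT}(A)+\kappa$, and (6) follows. □

### B. Optimal Approximation under Mixtures of MNL Models

An MMNL model with $K$ segments has masses $\theta_k$ summing to one, weights $w_{ik}\in[0,\infty)$, and choice probabilities

$$\pi(i,S)=\sum_{k=1}^K\theta_k\frac{w_{ik}}{1+w_k(S)},\qquad w_k(S)=\sum_{j\in S}w_{jk},\quad i\in S.$$

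A *rule* maps $K$, the revenues and the exact pairwise probabilities to a possibly random assortment $\hat S$. Let $\Phi(n,K)$ be the supremum over rules of the infimum of $\mathbb ER(\hat S)/\mathrm{OPT}$ over instances with at most $K$ segments and $\mathrm{OPT}>0$. This ratio is scale invariant, so we now allow arbitrary nonnegative revenues. We have $\Phi(n,1)=1$, since the $p_j$ determine an MNL model.

With all parameters known, a $1/K$ fraction of the optimum is attainable in polynomial time [10], and the exponent of $K$ cannot be improved under standard complexity assumptions [11]. Pairwise data come within a logarithm of this fraction.

Call a set $Q$ *safe* if at least one of the following holds:

- (a) $\max_{j\in Q}r_j\le2\min_{j\in Q}r_j$;
- (b) $\sum_{i\in Q\setminus\{j\}}d_{ij}\le p_j/2$ for all $j\in Q$.

Condition (a) is the familiar grouping by revenue (cf. [10], [12]). Condition (b) certifies from pairwise data that the products in $Q$ take little demand from one another.

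**Algorithm 2** Randomized assortment for $K$ segments

1. Let $j^*$ maximize $r_jp_j$. Put $R_1=r_{j^*}p_{j^*}$ and $\beta=n/K$.
2. Discard the products with $r_jp_j<R_1/\beta$ and sort the rest by revenue.
3. Split the sorted list into blocks $Q_1,\dots,Q_J$ by repeatedly removing the longest safe prefix.
4. Return a uniformly random entry of the list consisting of $Q_1,\dots,Q_J$ and $K$ copies of $\{j^*\}$.

**Theorem III.4.** *Under any MMNL model with at most $K\le n$ segments, Algorithm 2 satisfies*

$$\mathbb ER(\hat S)\ \ge\ \frac{\mathrm{OPT}}{50\,K\log_2(2n/K)}.\tag{18}$$

*Proof.* We may assume $R_1>0$ and omit segments of zero mass. Let $p_{jk}=w_{jk}/(1+w_{jk})$. Direct calculation gives

$$d_{ij}=\sum_k\theta_kp_{jk}\frac{w_{ik}}{1+w_{ik}+w_{jk}}\le\sum_k\theta_kp_{ik}p_{jk},\tag{19}$$

$$p_j-\pi(j,Q)=\sum_k\theta_kp_{jk}\frac{w_k(Q\setminus\{j\})}{1+w_k(Q)}\le\sum_{i\in Q\setminus\{j\}}d_{ij}\qquad(j\in Q).\tag{20}$$

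*Revenue of the blocks.* If $Q$ is safe, then $\sum_{j\in S\cap Q}r_j\pi(j,S)\le2R(Q)$ for every $S$. In case (a), this holds because regularity gives

$$\sum_{j\in S\cap Q}\pi(j,S)\le1-\pi(0,S\cap Q)\le1-\pi(0,Q).$$

In case (b), it holds because (20) gives $\pi(j,S)\le p_j\le2\pi(j,Q)$. The discarded products contribute at most $nR_1/\beta=KR_1$ to any assortment. Hence

$$\mathrm{OPT}\le KR_1+2\sum_{a=1}^JR(Q_a)\le2(J+K)\,\mathbb ER(\hat S).\tag{21}$$

*Number of blocks.* Subsets of safe sets are safe, so step 3 uses the fewest possible consecutive safe blocks. It therefore suffices to exhibit one short partition.

Scale the revenues so that $R_1=1$. A retained product $j$ has *level* $l(j)=\lfloor\log_2r_j\rfloor$, and

$$2^{-l(j)-1}/\beta\le p_j\le2^{-l(j)}.\tag{22}$$

Give segment $k$ the level $l_k=\lfloor\log_2(1/\theta_k)\rfloor$. Put $\eta=1/(8\beta^2)$ and $D=\lceil\log_2(1/\eta)\rceil$. Call an integer $l$ *crowded* if

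$$\psi(l):=\sum_k2^{-|l-l_k|}>\eta.$$

At most $K(2D+1)$ integers lie within distance $D$ of some $l_k$. The sum of $\psi$ over all other integers is at most $2K2^{-D}\le2K\eta$. So the number $X$ of crowded levels is at most $K(2D+3)$.

The products at a crowded level form a block satisfying (a). The other levels form at most $X+1$ runs of consecutive integers, and no run contains any $l_k$. Let $i\neq j$ have levels in the same run. If $l_k$ lies below the run, then by (22),

$$p_{ik}\le p_i/\theta_k\le2^{l_k+1-l(i)}\le2\eta.$$

The segments above the run have total mass at most $2^{-l(j)}\psi(l(j))\le2\beta\eta p_j$. By (19),

$$d_{ij}\le2\eta p_j+2\beta\eta p_j\le p_j/(2\beta).$$

Thus any set of at most $\lceil\beta\rceil$ products from one run satisfies (b). The runs can be cut into at most $K+X+1$ such blocks. Since $D\le4+2\log_2\beta$,

$$J+K\le2X+2K+1\le K(4D+9)\le25K\log_2(2\beta).$$

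Substituting this in (21) proves (18). □

## IV. Limits of Pairwise Comparisons

### A. Lower Bounds under the Markov Chain Model

We first show that Theorem III.1 has no counterpart for prediction.

**Proposition IV.1.** *Let $n=3$. For every $M$ and every estimator that uses $M$ adaptively chosen comparisons, there is a Markov chain model under which its estimate of $\pi(2,\mathcal N)$ errs by at least $1/6$ with probability at least $1/3$.*

*Proof.* Consider two models in which the customer moves to $0$ with probability $\eta$ at each step, and otherwise takes a step of simple random walk. In the first, the graph is the triangle and the start is uniform. In the second, the graph is the path $1$–$2$–$3$ and the start is uniform on $\{1,3\}$.

As $\eta\to0$, both models have $p_j\to1$ and $q_{ij}\to1/2$ for all $i\ne j$. For fixed $M$, the total variation distance between the two laws of the data therefore tends to zero. However, $\pi(2,\mathcal N)$ equals $1/3$ in the first model and $0$ in the second. □

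**Theorem IV.2.** *Let $n\ge6$ and $0<\varepsilon\le1/32$. For every adaptive algorithm that uses at most $\lfloor n/3\rfloor^4/(4096\,\varepsilon^2)$ comparisons, there is a Markov chain instance on which $\mathrm{OPT}-R(\hat S)>\varepsilon$ with probability at least $1/7$.*

*Proof.* We use Assouad's method [13]. Put $k=\lfloor n/3\rfloor$ and $\gamma=32\varepsilon$, and draw $\omega$ uniformly from $\{\pm1\}^k$.

There are $k$ *sinks* of revenue $1$, each of which moves to $0$. There are $2k$ *sources* $(a,b)\in\{1,\dots,k\}\times\{\pm1\}$ of revenue $1/2$. The customer starts at a uniform source. From $(a,b)$ she moves to each sink with probability $(1+\gamma b\omega_a)/(2k)$, and otherwise to $0$. Any remaining products are never visited.

Each sink is reached with probability $1/(2k)$ regardless of $\omega$. So only an offer consisting of a source $(a,b)$ and a sink is informative. Under that offer the source is bought with probability $1/(2k)$, and the sink with probability

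$$\frac1{2k}-\frac{1+\gamma b\omega_a}{4k^2}\ \ge\ \frac1{4k}.$$

The no-purchase probability is at least $1/2$. Flipping $\omega_a$ moves mass $\gamma/(2k^2)$ between these last two outcomes. Bounding Kullback–Leibler divergence by $\chi^2$ divergence, one such observation contributes at most $\gamma^2(4k+2)/(4k^4)\le2\gamma^2/k^3$.

Let $P_\omega$ be the law of the whole experiment, and let $\omega^a$ be $\omega$ with coordinate $a$ flipped. Each of the $M\le k^4/(4\gamma^2)$ observations concerns at most one coordinate. The chain rule, followed by the inequalities of Pinsker and Jensen, gives for uniform $a$

$$\mathbb E_{\omega,a}\,\mathrm{TV}(P_\omega,P_{\omega^a})\le\sqrt{\gamma^2M/k^4}\le1/2.\tag{23}$$

By (2), we may assume that $\hat S$ contains all sinks. It is then optimal to offer $(a,b)$ exactly when $b\omega_a=-1$, and each wrong decision loses $\gamma/(4k)$. Let $F$ be the fraction of the sources $(a,+1)$ that are decided wrongly. By (23), $\mathbb EF\ge1/4$, so $\mathbb P(F>1/8)\ge1/7$. The loss is at least $\gamma F/4=8\varepsilon F$, which proves the claim for some $\omega$. □

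### B. Lower Bound under Mixtures of MNL Models

**Theorem IV.3.** *For all $2\le K\le n$,*

$$\Phi(n,K)\lesssim\frac{1}{K\log_2(2n/K)}.\tag{24}$$

Together with Theorem III.4, this determines $\Phi(n,K)$ up to an absolute constant. The bound holds with exact data and unlimited computation. Since the best single product earns at least $\mathrm{OPT}/n$ in any regular model, it also gives $\Phi(n,K)=\Theta(1/n)$ for $K\ge n$.

The instances below have widely spread revenues. This is unavoidable, since condition (a) alone limits the loss to a factor $O(\log(2r_{\max}/r_{\min}))$.

*Proof.* We construct collections of models with identical revenues and pairwise probabilities. Any rule has the same output distribution throughout such a collection. Unused products receive weight zero.

*A ladder of products.* Fix $L\ge2$, and put $\mu=4^{-L}$ and $N=100\cdot16^L$. A *ladder* has $N4^{-l}$ products of revenue $2^l$ on each rung $l=1,\dots,L$. It has fewer than $34\cdot16^L$ products in total.

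For $t\in\{1,\dots,L\}$, let $x_t=4^t/N\le\mu/100$. Suppose $S$ has $s_l$ products on rung $l$ and $s$ in total. A customer with weight $x_t$ on every product yields expected revenue $2^tf_t(S)$, where

$$f_t(S)=\frac{\sum_l2^ls_l}{N2^{-t}+s2^t}.$$

We claim that

$$f_t(\text{rung }t)=\tfrac12,\qquad\sum_{t=1}^Lf_t(S)\le16\quad\text{for every }S.\tag{25}$$

The equality is immediate. For the inequality, let $s>0$ and $\rho=\sqrt{N/s}$, and put $\zeta_l=\min\{2^l/\rho,\ \rho/2^l\}$, so that $\sum_l\zeta_l\le4$. Since $s_l\le\min\{s,N4^{-l}\}$, the numerator of $f_t$ is at most $\sqrt{Ns}\sum_l\zeta_l$. The denominator is at least $\sqrt{Ns}/\zeta_t$. Hence $f_t(S)\le4\zeta_t$, which proves (25).

*Two segments.* Write $\phi_z(x)=x/(1+zx)$. On one ladder, let a segment of mass $1-\theta$ give every product weight $x=x_t$, and a segment of mass $\theta$ give every product weight $v$. We choose $\theta$ and $v$ so that

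$$(1-\theta)\phi_1(x)+\theta\phi_1(v)=\mu/2,\qquad(1-\theta)\phi_2(x)+\theta\phi_2(v)=\mu/3.\tag{26}$$

Eliminating $\theta$ gives

$$\frac{(1+v)(1+x)}{(1+2v)(1+2x)}=\frac{\mu/3-\phi_2(x)}{\mu/2-\phi_1(x)}.$$

The right side lies in $[0.64,0.69]$. The left side exceeds $0.74$ at $v=1/2$ and is at most $0.6$ at $v=2$. So there is a solution $v\in[1/2,2]$, and then

$$\theta=\frac{\mu/2-\phi_1(x)}{\phi_1(v)-\phi_1(x)}\in(0,2\mu].$$

By (26), all $L$ models have $p_j=\mu/2$ and $q_{ij}=\mu/3$ on the ladder. In model $t$ we have $\mathrm{OPT}\ge2^{t-2}$, and the second segment yields at most $2\mu2^L\le1/2$. Therefore $R(S)/\mathrm{OPT}\le4f_t(S)+2^{1-t}$. Averaging over $t$ and using (25),

$$\Phi(n,2)\le66/L\qquad\text{if }n\ge34\cdot16^L.\tag{27}$$

*Many segments.* Take $G$ ladders, and multiply the revenues on ladder $g$ by $Z^g$, where $Z=4GL2^L$. Let $W=3nGL2^L$. Each ladder has a hidden rung $t_g\in\{1,\dots,L\}$ and a hidden color $c_g\in\{0,1\}$.

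We first construct weight distributions that conceal the rung. Let $\mathcal Z=\{1,2,1/(1+W)\}$ and $P(x)=\prod_{z\in\mathcal Z}(1+zx)$. For $z\in\mathcal Z$, the function $\phi_z(x)P(x)/x$ is a quadratic polynomial. Lagrange interpolation at $1,2,3$ gives

$$\phi_z(x)=\sum_{a=1}^3\xi_a(x)\phi_z(a),\qquad\xi_a(x)=\frac{xP(a)}{aP(x)}\prod_{a'\in\{1,2,3\}\setminus\{a\}}\frac{x-a'}{a-a'}.$$

For $x\in[0,1]$ we have $|\xi_a(x)|\le100x$, using $P(x)\ge1$ and $P(a)\le(1+a)^2(1+2a)$.

Let $\nu_t$ put mass $2^{-t}$ at $x_t$, mass $\mu-2^{-t}\xi_a(x_t)\in[\mu/2,3\mu/2]$ at each $a\in\{1,2,3\}$, and its remaining mass at $0$. This is a probability distribution, and

$$\int\phi_z\,d\nu_t=\mu\sum_{a=1}^3\phi_z(a)\qquad\text{for all }t\text{ and all }z\in\mathcal Z.\tag{28}$$

Each active customer has a *home* ladder $g$, a bit $b$, and a weight $x$ for every product on ladder $g$. She gives weight $W$ to the products on lower ladders of color $b$, and weight zero to everything else. Let $M_g$ be the total mass of customers with home above $g$. The customers with home $g$ are of two kinds.

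- *Buyers* have total mass $Z^{-g}$, a fair bit $b$, and an independent weight $x\sim\nu_{t_g}$.
- *Decoys* have total mass $M_g$, a fair bit $b$, and weight $x=W\,\mathbf 1\{b\ne c_g\}$.

Thus $M_G=0$ and $M_{g-1}=2M_g+Z^{-g}$. By induction, $M_g\le2Z^{-g-1}$. The remaining mass $1-M_0$ never buys. There are at most $12G+1$ segments.

*The pairwise probabilities reveal nothing.* A customer with home above $g$ gives ladder $g$ weight $W$ exactly when $b=c_g$. The decoys of $g$ have the same total mass and do so exactly when $b\ne c_g$. Hence, among customers with home at least $g$, the bit is fair and independent of the weight on ladder $g$. That weight has the unnormalized law

$$\alpha_g=Z^{-g}\nu_{t_g}+M_g(\delta_0+\delta_W),$$

where $\delta_x$ is the point mass at $x$. All other customers give ladder $g$ weight zero.

For $i,j$ on ladder $g$, it follows that $p_j=\int\phi_1\,d\alpha_g$ and $q_{ij}=\int\phi_2\,d\alpha_g$. For $j$ on ladder $g$ and $i$ on a lower ladder,

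$$q_{ji}=\frac{p_j+I_g}2,\qquad q_{ij}=p_i-\frac{W\,I_g}{2(1+W)},\qquad I_g=\int\frac{x}{1+W+x}\,d\alpha_g(x).$$

The last integrand is $\phi_{1/(1+W)}(x)/(1+W)$. By (28), none of these probabilities depends on the hidden rungs or colors.

*The optimum is large.* Choose a color shared by at least $G/2$ ladders, and offer rung $t_g$ of each such ladder. Buyers whose bit is the other color give weight zero to all offered products outside their home. By (25), they yield at least $1/4$ per offered ladder. Hence $\mathrm{OPT}\ge G/8$.

*A fixed assortment earns little.* Fix $S$, and draw all hidden rungs and colors independently and uniformly. Call a buyer *blocked* if $S$ meets a ladder below her home whose color equals her bit. The revenue from the products of ladder $g$ has three parts.

1. Customers other than the buyers of $g$ yield at most $2M_gZ^g2^L\le1/(GL)$.
2. Blocked buyers of $g$ buy on ladder $g$ with probability at most $3n/W$. They yield at most $2^L\cdot3n/W=1/(GL)$.
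3. If $g$ is the $k$th lowest ladder that $S$ meets, a buyer of $g$ is unblocked with probability $2^{1-k}$, independently of $t_g$ and her weight. By (25), these buyers yield in expectation at most $2^{1-k}(16/L+4.5\mu2^L)\le2^{1-k}\cdot19/L$.

Summing over the ladders gives $\mathbb ER(S)\le40/L$. Therefore

$$\Phi(n,12G+1)\le\frac{320}{GL}\qquad\text{if }n\ge34\,G\,16^L.\tag{29}$$

*Choice of parameters.* Let $K_0=34\cdot16^2$, and note that $\Phi$ is nonincreasing in $K$. If $K\ge K_0$, apply (29) with $G=\lfloor K/K_0\rfloor$ and $L=2+\lfloor\log_{16}(n/K)\rfloor$. If $2\le K<K_0\le n$, apply (27) with $L=\lfloor\log_{16}(n/34)\rfloor$. If $n<K_0$, use $\Phi\le1$. In each case (24) follows. □
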